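# Width-free compression based bound for non-compressed networks: sharp rates under spectral decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki, Abe and Nishimura (2020) converted generalization bounds for a compressed network into bounds for the original one, at the price of a bias term. They evaluated this term when the singular values of the weights decay like $j^{-\alpha}$, with $\alpha>1/2$, and the eigenvalues of the empirical layer covariances decay like $j^{-\beta}$, with $\beta>1$. Their evaluation is vacuous once the width exceeds the sample size $n$. We remove the width and find the exact rate. For compression error $r$, the bias term is $\tilde O(r^{1-q}n^{-1/2}+n^{-1/(1+q)})$, where $q=\frac{2(\alpha+\beta-1)}{\beta(2\alpha+\beta-1)}<1$. No smaller $q$ is possible, and $n^{-1/(1+q)}$ is the minimax rate of regression. We also determine the entropy exponent for every $\alpha\ge0$, including operator norm constraints alone. This gives the exact boundary of the region in which the rate $n^{-1/2}$ holds.

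## 1 Introduction

Trained deep networks are often close to much smaller ones. This yields generalization bounds for the small network (Arora et al., 2018; Suzuki et al., 2018), but the object to be explained is the large one. Suzuki, Abe and Nishimura (2020), cited below as SAN, connected the two. Their Theorem 1 bounds the generalization gap of the original network by the complexity of the compressed model plus a *bias term*, which is a local Rademacher complexity of the difference of the two models.

The size of the original network returns through this term. Let $m$ be the width and $r$ the compression error. Under the spectral decay assumptions of SAN, their estimate of the bias term contains
$$
\sqrt{m/n}\;r^{1-\frac1{2\alpha}}+(m/n)^{\frac{2\alpha}{2\alpha+1}},\tag{1}
$$
which is uninformative for $m\ge n$.

Width-free bounds are known for the global complexity. The bound of Golowich et al. (2018) multiplies the Frobenius norms of all layers. Shamir (2026) recently avoided this product, with rate $n^{-1/4}$. Neither bound decreases with $r$. Bounds that use the spectra of the weights (Ledent et al., 2025) or of the features (Li and Xu, 2026) retain a polynomial factor in the width.

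This paper determines the width-free complexity at every scale. Its contributions are the following.

- We replace (1) by $r^{1-q}n^{-1/2}+n^{-1/(1+q)}$ with an explicit $q<1$. The covariance condition is imposed on the training data only. Apart from the product of the operator norms, the depth enters polynomially.
- We show that the covering entropy at scale $\epsilon$ is $\tilde O(\epsilon^{-2q})$ for all $\alpha\ge0$ and $\beta>1$. For $\alpha\le1/2$ the Frobenius norms are unbounded, so the width-free bounds above do not apply.
- We prove matching lower bounds for all $\alpha$ and $\beta$, already at depth three.

**Table 1.** Dependence on $m$, $n$ and $r$. Logarithms, powers of the depth $L$, and norm factors other than $R_{\rm F}^L$ are omitted. Here $R_{\rm F}$ bounds the Frobenius norms and $d_{\rm eff}$ is an effective feature dimension.

| Authors | Generalization gap | Bias term |
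|---|---|---|
| Bartlett et al. (2017) | $\sqrt{m/n}$ | – |
| Golowich et al. (2018) | $R_{\rm F}^L/\sqrt n$ | – |
| SAN (Thms. 1, 4) | $\sqrt{m^{\frac{4/\beta}{4/\beta+2-1/\alpha}}/n}+(m/n)^{\frac{2\alpha}{2\alpha+1}}$ | Eq. (1) |
| Li and Xu (2026) | $\sqrt{m\,d_{\rm eff}/n}$ | – |
| Shamir (2026) | $n^{-1/4}$ | – |
| Thm. 1 here ($\alpha>1/2$) | $n^{-1/2}$ | $r^{1-q}n^{-1/2}+n^{-1/(1+q)}$ |
| Thm. 3 here ($\alpha\ge0$, population decay also assumed) | $n^{-1/2}+n^{-1/(2q)}$ | – |

**Other related work.** The closest fast rate is $n^{-1/(1+2/\beta)}$, obtained by Suzuki (2017) in a related kernel model with tuned widths. For $\alpha>1/2$ our exponent satisfies $q<2/\beta$. Hsu et al. (2021) transfer bounds to the original network by distillation and data augmentation.

Several of our tools are borrowed. Node selection by ridge leverage scores follows Bach (2017) and Suzuki et al. (2018). Layerwise node sampling also underlies SAN and Shamir (2026). The existing network bounds pay for $k^2$ weights between two layers of $k$ retained nodes. Our new step is a multiscale description that costs $k^{1+\theta}$, with $\theta<1$ whenever $\alpha>0$. The comparison of empirical and population norms follows the method of Bartlett (1998) and Srebro et al. (2010). One lower bound uses the classical local decoder for Reed–Muller codes (see Yekhanin, 2012).

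## 2 Preliminaries: Problem formulation and notations

The data $(x_i,y_i)_{i=1}^n$ are i.i.d. from $P$, with empirical measure $P_n$. For a loss $\psi$, put
$$
\Psi(f)=\mathrm E\,\psi(Y,f(X)),\qquad \hat\Psi(f)=\frac1n\sum_i\psi(y_i,f(x_i)),\qquad \Delta(f)=\Psi(f)-\hat\Psi(f).
$$
The empirical and population $L_2$-norms are $\|\cdot\|_n$ and $\|\cdot\|_{L_2}$, and $\mathcal N$ denotes a covering number. With independent random signs $\varepsilon_i$, let $\hat R_n(\mathcal F)=\mathrm E_\varepsilon\sup_{f\in\mathcal F}\frac1n\sum_i\varepsilon_if(x_i)$ and $\bar R_n=\mathrm E\hat R_n$. Suprema are assumed measurable. We write $\sigma_j$ for the $j$-th largest singular value, $\|\cdot\|_2$ for the operator norm, and $\wedge,\vee$ for minimum and maximum.

A network of depth $L$ is given by
$$
\phi_1(x)=x\in\mathbb R^d,\qquad \phi_{\ell+1}=\eta(W^{(\ell)}\phi_\ell),\qquad f=G(W^{(L)}\phi_L),
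$$
where $G$ clips the scalar output to $[-M,M]$.

**Assumption 1.** The loss is 1-Lipschitz in its second argument, and $|\psi(y,0)|\le M$. The activation $\eta$ acts coordinatewise, is 1-Lipschitz, and has $\eta(0)=0$. The inputs satisfy $\|x\|\le B_x$.

**Assumption 2.** For fixed $R_2,V_0\ge1$ and $\alpha\ge0$, we have $\|W^{(\ell)}\|_2\le R_2$ and $\sigma_j(W^{(\ell)})\le V_0j^{-\alpha}$ for all $j$ and $\ell\le L$.

**Assumption 3.** For fixed $U_0>0$ and $\beta>1$, the matrices $\hat\Sigma_{(\ell)}=P_n[\phi_\ell\phi_\ell^\top]$ satisfy $\sigma_j(\hat\Sigma_{(\ell)})\le U_0j^{-\beta}$ for all $j$ and $\ell\le L$.

For $\alpha>1/2$ this is the setting of Theorem 4 of SAN, with their implicit conventions on $\psi$ and $\eta$ made explicit. For $\ell=1$, Assumption 3 concerns only the data, and it always holds with $U_0=B_x^2d^{\beta-1}$.

Let $\hat{\mathcal F}$ be the data dependent set of networks satisfying Assumptions 2 and 3. Define
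$$
\Gamma=\max\{M,\;R_2^LB_x,\;R_2^L\sqrt{U_0}\},\qquad
q=\frac{2(\alpha+\beta-1)}{(2\alpha+\beta-1)\,\min\{\beta,\;2\alpha+\beta-1\}}.
$$

If $\eta$ is positively homogeneous, as ReLU is, the widths are unrestricted and we set $\bar m=1$. Otherwise $\bar m$ is an upper bound on the hidden widths. The symbol $\Lambda$ denotes a quantity of the form
$$
\Lambda=\big(2LV_0\log(en\bar m/\delta)\big)^{C},
$$
where $\delta\in(0,1)$ is the failure probability, and $\delta=1$ in deterministic statements. Constants $C$ depend only on $\alpha,\beta$, and constants $C_0$ are universal. All three symbols may change from line to line.

## 3 Width-free compression bound for non-compressed networks

Let $\hat{\mathcal G}$ be any nonempty class of functions bounded by $M$, fixed independently of the data. It plays the role of the compressed model.

**Theorem 1.** *Let $\alpha>1/2$, so that $q<1$, and let Assumption 1 hold. With probability at least $1-\delta$, the following holds for all $\hat f\in\hat{\mathcal F}$ and $\hat g\in\hat{\mathcal G}$. Put $r=\|\hat f-\hat g\|_n\wedge\|\hat f-\hat g\|_{L_2}$. Then*
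$$
\Delta(\hat f)\le\Delta(\hat g)+C_0\bar R_n(\hat{\mathcal G})+\Lambda\left[\frac{\Gamma^qr^{1-q}}{\sqrt n}+\frac{\Gamma}{n^{1/(1+q)}}\right],\tag{2}
$$
*and*
$$
\Psi(\hat f)\le\hat\Psi(\hat f)+\underbrace{C_0\bar R_n(\hat{\mathcal G})+M\sqrt{\frac{8\log(4/\delta)}n}}_{\text{main term}}+\underbrace{\Lambda\left[\frac{\Gamma^qr^{1-q}}{\sqrt n}+\frac{\Gamma}{n^{1/(1+q)}}\right]}_{\text{bias term}}.\tag{3}
$$

The proof is in Appendix A. For ReLU, neither the width nor the input dimension appears. For other activations the width appears only through a logarithm. Any compression scheme may be used to produce $\hat g$.

**Example 1.** Taking $\hat{\mathcal G}=\{0\}$ gives
$$\Delta(\hat f)\le\Lambda\big(\Gamma^qM^{1-q}n^{-1/2}+\Gamma n^{-1/(1+q)}\big).$$
This removes both powers of the width from Theorem 4 of SAN, as well as its factor exponential in $\sqrt L$.

Inequality (2) has no additive term of order $n^{-1/2}$, so it also gives fast rates.

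**Corollary 1.** *Let $\alpha>1/2$, $|Y|\le M$ and $f^\circ=\mathrm E[Y\mid X]$. With probability at least $1-\delta$, every $\hat f\in\hat{\mathcal F}$ whose mean squared training error exceeds that of $f^\circ$ by at most $\zeta\ge0$ satisfies*
$$
\|\hat f-f^\circ\|_{L_2}^2\le2\zeta+\Lambda\Gamma^2n^{-1/(1+q)}.
$$

For $\alpha=1$ and $\beta=2$, this rate is $n^{-3/5}$. The second term of (1) is then $(m/n)^{2/3}$, and the rate of Suzuki (2017) is $n^{-1/2}$.

### 3.1 Entropy bound and slowly decaying weight matrices

The exponent $q$ comes from the following estimate, which needs no Frobenius norm bound.

**Theorem 2.** *For every $\alpha\ge0$, every sample, and $0<\epsilon\le\Gamma$,*
$$
\log\mathcal N(\hat{\mathcal F},\|\cdot\|_n,\epsilon)\le\Lambda(\Gamma/\epsilon)^{2q}.
$$

**Theorem 3.** *Let $\alpha\ge0$ and let Assumption 1 hold. With probability at least $1-\delta$, every $\hat f\in\hat{\mathcal F}$ whose population covariances also obey the bound of Assumption 3 satisfies*
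$$
\Delta(\hat f)\le\Lambda\Gamma\big(n^{-1/2}+n^{-1/(2q)}\big).
$$

Both proofs are in Appendix B. Solving $q\le1$ shows that the rate is $\tilde O(n^{-1/2})$ when
$$
\alpha\ge\tfrac12\qquad\text{or}\qquad\beta\ge2-2\alpha+\sqrt{1-2\alpha}.\tag{4}
$$
With operator norm constraints alone, that is, $\alpha=0$, the rate is $n^{-\min\{1/2,(\beta-1)/4\}}$.

### 3.2 Lower bounds

In this subsection $\eta$ is ReLU, $L\ge3$, and $R_2=V_0=U_0=B_x=M=1$.

**Theorem 4.** *Let $\alpha\ge0$ and $\beta>1$. For every small $\epsilon>0$ there is a set $\mathcal X_\epsilon$ in the unit ball of some $\mathbb R^d$ with $|\mathcal X_\epsilon|\ge\epsilon^{-2q+o(1)}$ and the following property. Every function $\mathcal X_\epsilon\to\{0,\epsilon\}$ is computed by a network that satisfies Assumption 2, and whose covariances obey Assumption 3 under every distribution on $\mathcal X_\epsilon$. If $\alpha\ge1/2$, then $|\mathcal X_\epsilon|\ge\epsilon^{-2q}/\log^C(1/\epsilon)$.*

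**Corollary 2.** *(a) Let $\psi(y,u)=u$. For every small $r>0$ and $n\ge2$ there is a distribution such that the networks of Theorem 4, which take values in $\{0,r\}$ on its support, satisfy*
$$
\mathrm E\sup_f\Delta(f)\ge\frac r7\sqrt{1\wedge\frac{|\mathcal X_r|}n}.
$$
*(b) Let $\alpha>1/2$ and let $n$ be large. For every estimator $\hat f$ there is a distribution with $|Y|\le1$ and $f^\circ\in\hat{\mathcal F}$ almost surely for which $\mathrm E\|\hat f-f^\circ\|_{L_2}^2\ge n^{-1/(1+q)}/\log^Cn$.*

The proofs are in Appendix C. They show that the upper bounds are sharp in the following senses.

- With $\hat{\mathcal G}=\{0\}$, part (a) matches the bias term of (2), up to logarithms, for all small $r\ge n^{-1/(2+2q)}$.
- Part (b) matches Corollary 1 up to logarithms.
- Taking $r$ constant, or $r=n^{-1/(2q)-o(1)}$, in part (a) matches the exponent of Theorem 3. Thus (4) is also necessary for the rate $\tilde O(n^{-1/2})$.
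- On the sample $\mathcal X_\epsilon$, the entropy at scale $\epsilon/5$ is at least $|\mathcal X_\epsilon|/8$, by the Gilbert–Varshamov bound. This matches Theorem 2.

These statements concern bounds that are uniform in the size of the network. For a fixed small width and large $\alpha$, (1) can be smaller than our bias term.

## 4 Conclusion

Under spectral decay, the cost of passing from a compressed network to the original one is governed by a single exponent $q$, at any width. We determined this exponent for all $\alpha\ge0$ and $\beta>1$. We did not optimize the power in $\Lambda$, and the factor $R_2^L$ remains in $\Gamma$. For $\alpha\le1/2$, we have not removed the population condition from Theorem 3.

## 5 Proof outline of Theorem 1

Put
$$
s=\frac{\beta-1}2,\qquad a=\alpha\wedge\frac12,\qquad\theta=\frac s{s+\alpha},\qquad\gamma=s+a,
$$
so that $2q=(1+\theta)/\gamma$.

Each layer is within $k^{-s}$ of rank $k$ in Frobenius norm. Hence about $k$ nodes reproduce the next preactivation up to error $k^{-\gamma}$. The preactivations have a faster spectral decay, and they reach the accuracy $k^{-s}$ already in dimension $D=k^\theta$. We therefore describe $k$ nodes by only $D$ numbers each.

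Finer corrections, which take $j>D$ numbers each, turn out to be needed for only $kD/j$ nodes. Every scale thus costs $kD=k^{1+\theta}$, which gives the entropy $\epsilon^{-2q}$. We record only the subspaces spanned by the selected nodes, so that errors add over the layers instead of multiplying.

The class $\hat{\mathcal F}$ depends on the data, so its entropy alone does not give generalization. We apply the same covering argument without any covariance condition. This shows that squared empirical and population norms of nodes agree up to a constant factor and an additive term $\Lambda/n$. It follows that $\hat{\mathcal F}$ lies in a fixed class of nearly the same entropy. A local Rademacher argument for that class completes the proof.

## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.
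- M. Anthony, P. Bartlett (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge.
- S. Arora, R. Ge, B. Neyshabur, Y. Zhang (2018). Stronger generalization bounds for deep nets via a compression approach. *ICML*.
- F. Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- P. Bartlett (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inf. Theory* 44.
- P. Bartlett, O. Bousquet, S. Mendelson (2005). Local Rademacher complexities. *Ann. Statist.* 33.
- P. Bartlett, D. Foster, M. Telgarsky (2017). Spectrally-normalized margin bounds for neural networks. *NeurIPS*.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities.* Oxford.
- N. Golowich, A. Rakhlin, O. Shamir (2018). Size-independent sample complexity of neural networks. *COLT*.
- D. Hsu, Z. Ji, M. Telgarsky, L. Wang (2021). Generalization bounds via distillation. *ICLR*.
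- A. Ledent, R. Alves, Y. Lei (2025). Generalization bounds for rank-sparse neural networks. arXiv:2510.21945.
- S. Li, Y. Xu (2026). Pointwise generalization in deep neural networks. arXiv:2605.18598.
- O. Shamir (2026). A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.
- N. Srebro, K. Sridharan, A. Tewari (2010). Smoothness, low noise and fast rates. *NeurIPS*.
- T. Suzuki (2017). Fast learning rate of deep learning via a kernel perspective. arXiv:1705.10182.
- T. Suzuki et al. (2018). Spectral pruning: compressing deep neural networks via spectral analysis and its generalization error. arXiv:1808.08558.
- T. Suzuki, H. Abe, T. Nishimura (2020). Compression based bound for non-compressed network: unified generalization error analysis of large compressible deep neural network. *ICLR*; arXiv:1909.11274.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
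- S. Yekhanin (2012). Locally decodable codes. *Found. Trends Theor. Comput. Sci.* 6.

# Appendix

We keep the notation $s,a,\theta,\gamma$ of Section 5. The standard facts (F1)–(F6) are stated in Appendix D.

**Normalization.** Put $c_\ell=\Gamma R_2^{\ell-1-L}$. Replace $\phi_\ell$ by $\phi_\ell/c_\ell$ and $W^{(\ell)}$ by $W^{(\ell)}/R_2$. Replace the activation following $W^{(\ell)}$ by $z\mapsto\eta(c_{\ell+1}z)/c_{\ell+1}$. This divides the unclipped output by $\Gamma$. After rescaling $M$, the loss and $\hat{\mathcal G}$ accordingly, we may assume
$$\Gamma=R_2=U_0=B_x=1,\qquad M\le1.$$
Then $\|\phi_\ell(x)\|\le1$. The activation may now depend on the layer, which we suppress in the notation.

**Tails.** For a measure $\mu$, define
$$
\tau_{\ell,k}(\mu)^2=\sum_{j>k}\sigma_j(\mathrm E_\mu\phi_\ell\phi_\ell^\top)=\min_\Pi\mathrm E_\mu\|(I-\Pi)\phi_\ell\|^2,
$$
where $\Pi$ ranges over orthogonal projections of rank at most $k$. A network has *$(u,K)$-tails under $\mu$* if $\tau_{\ell,k}(\mu)\le uk^{-s}$ for all $\ell\le L$ and all integers $1\le k\le K$. Assumption 3 gives $(C,\infty)$-tails under $P_n$. Every network has $(1,1)$-tails.

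**Proposition 1.** *Let $u\ge1$. Suppose that $K=\infty$, or that $K\in\mathbb N$ and $\alpha>1/2$. Let $\mu$ be the empirical measure of $N\le2n$ points in the unit ball. Let $\mathcal F$ consist of the unclipped outputs of the networks that satisfy Assumption 2 and have $(u,K)$-tails under $\mu$. Then, for $0<\epsilon\le1$,*
$$
\log\mathcal N(\mathcal F,L_2(\mu),\epsilon)\le\Lambda\big[(u/\epsilon)^{2q}+K^{-\beta(1-q)}(u/\epsilon)^2\big],
$$
*where the second term is omitted if $K=\infty$.*

The proof, in Appendix B, is independent of Appendix A. Clipping does not increase covering numbers, so Theorem 2 is the case $K=\infty$.

## A Proof of Theorem 1

Here $\alpha>1/2$, so $\|W^{(\ell)}\|_{\rm F}^2\le CV_0^2$.

Let $\mathcal U$ consist of the functions $v^\top\phi_\ell$ with $\|v\|\le1$ and $\ell\le L$, over all networks satisfying Assumption 2. Let $\Pi_k^*$ project onto the top $k$ eigenvectors of $\Sigma=\mathrm E[XX^\top]$, and put $\rho_k(x)=\|(I-\Pi_k^*)x\|$. Define
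$$
\mathcal V=\{\chi\circ g-g':\ g,g'\in\mathcal U,\ \chi\text{ is 1-Lipschitz},\ \chi(0)=0\}\cup\{\rho_1,\dots,\rho_n\}.
$$
This class contains $\mathcal U$, and its elements are bounded by 2.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-(\delta/4)\wedge(1/n)$ on which every $h\in\mathcal V$ satisfies*
$$
\|h\|_{L_2}^2\le C_0\|h\|_n^2+\Lambda/n,\qquad\|h\|_n^2\le C_0\|h\|_{L_2}^2+\Lambda/n.
$$

*Proof.* Each element of $\mathcal U$ is the unclipped output of a network of depth at most $L$ satisfying Assumption 2. Proposition 1 with $u=K=1$ bounds the entropy of $\mathcal U$ by $\Lambda\epsilon^{-2}$ on any $N\le2n$ points.

Suppose that $\mathcal U$ shatters $N\le 2n$ points with margin $\xi$. By the Gilbert–Varshamov bound, there are $e^{N/8}$ sign patterns at mutual Hamming distance at least $N/4$. The corresponding functions are $\xi$-separated, so $N\le\Lambda\xi^{-2}$.

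Now apply (F3), and cover the maps $\chi$ on $[-1,1]$ in supremum norm with entropy $C_0/\xi$. For $\frac1{2n}\le\xi\le1$ and any $2n$ points, this gives a supremum norm $(\xi/2)$-cover of $\mathcal V$ of size at most $\exp(\Lambda\xi^{-2})$.

Take an independent second sample. Let $N_h(\xi)$ and $N'_h(\xi)$ count the points with $|h|>\xi$ in the first and second samples. Condition on the $n$ unordered pairs of corresponding points. Suppose that a fixed subset of the $2n$ points has $b$ elements in the first sample and $b'$ in the second. Since $e^{1/3}+e^{-2/3}\le2$, independence over the pairs gives $\mathrm Ee^{(b'-2b)/3}\le1$.

If $\tilde h$ is the cover element for $h$, then on the $2n$ points
$$\{|h|>2\xi\}\subset\{|\tilde h|>3\xi/2\}\subset\{|h|>\xi\}.$$
A union bound over the cover therefore gives
$$
\Pr\big(\exists h:\ N_h'(2\xi)\ge2N_h(\xi)+w\big)\le\exp(\Lambda\xi^{-2}-w/3).
$$
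The same holds with the samples exchanged.

A binomial median is within 1 of the mean. Conditioning on the first sample, we may thus replace $N_h'$ by its mean in both statements, at the cost of doubling the probability and adding 2 to $w$. Take a union bound over the powers of two $\xi\in(\frac1{2n},1]$. With the required probability, for all these $\xi$ and all $h$,
$$
P(|h|>2\xi)\le2P_n(|h|>\xi)+\Lambda/(n\xi^2),
$$
and likewise with $P$ and $P_n$ exchanged.

Multiply by $\xi^2$ and sum over $\xi$. The lemma follows because, for $|z|\le2$,
$$
\sum_\xi\xi^2\mathbf 1_{|z|>\xi}\le\tfrac43z^2,\qquad z^2\le16\sum_\xi\xi^2\mathbf 1_{|z|>2\xi}+4n^{-2}.\qquad\square
$$

**Lemma 2.** *There is a data independent class $\mathcal F^*$ of networks such that, on $\mathcal E$, we have $\hat{\mathcal F}\subset\mathcal F^*$ and*
$$
\log\mathcal N(\mathcal F^*,\|\cdot\|_n,\epsilon)\le H(\epsilon):=\Lambda(\epsilon^{-2q}+n^{q-1}\epsilon^{-2})\qquad(\epsilon>0).
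$$

*Proof.* Work on $\mathcal E$, and let $k\le K:=\lceil n^{1/\beta}\rceil$. Then $k/n\le Ck^{-2s}$.

First let $\ell\ge2$ and $\{\mu,\mu'\}=\{P,P_n\}$. Let $\Pi$ attain $\tau_{\ell,k}(\mu)$, and let $w_i$ be the rows of $W^{(\ell-1)}$. The $i$-th coordinate of $(I-\Pi)\phi_\ell$ is
$$h_i=\eta(w_i^\top\phi_{\ell-1})-(\Pi e_i)^\top\phi_\ell.$$
Put $b_i=\|w_i\|\vee\|\Pi e_i\|$. If $b_i=0$, then $h_i=0$. Otherwise $h_i/b_i\in\mathcal V$, with $\chi(z)=\eta(b_iz)/b_i$. Since $\sum_ib_i^2\le CV_0^2+k$, summing Lemma 1 over $i$ gives
$$
\tau_{\ell,k}(\mu')^2\le C_0\tau_{\ell,k}(\mu)^2+\Lambda k/n.\tag{5}
$$

For $\ell=1$ and $\mu=P$, inequality (5) follows from Lemma 1 applied to $\rho_k$.

For the other direction at $\ell=1$, suppose that Assumption 3 holds. Lemma 1 for linear functions gives
$$\Sigma\preceq C_0\hat\Sigma_{(1)}+(\Lambda/n)I,\qquad \hat\Sigma_{(1)}\preceq C_0\Sigma+(\Lambda/n)I.$$
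The first inequality gives $\sigma_{k+1}(\Sigma)\le C_0k^{-\beta}+\Lambda/n$. By the second, a bound of the same form holds for the operator norm of $(I-\Pi_k^*)\hat\Sigma_{(1)}(I-\Pi_k^*)$. The eigenvalues of this matrix are also dominated by those of $\hat\Sigma_{(1)}$. Hence its trace satisfies
$$\|\rho_k\|_n^2\le k(C_0k^{-\beta}+\Lambda/n)+\tau_{1,k}(P_n)^2.$$
Lemma 1 now gives $\tau_{1,k}(P)^2=\|\rho_k\|_{L_2}^2\le\Lambda k^{-2s}$.

Thus every element of $\hat{\mathcal F}$ has $(u_1,K)$-tails under $P$, for a deterministic $u_1\le\Lambda$. Let $\mathcal F^*$ be the set of all networks with this property that satisfy Assumption 2. By (5), they have $(\Lambda,K)$-tails under $P_n$. Proposition 1 gives the entropy bound. $\square$

*Proof of Theorem 1.* Write $R=\bar R_n(\hat{\mathcal G})\ge0$, $\omega=n^{-1/(1+q)}$ and $J(r)=r^{1-q}/\sqrt n+\omega$. Young's inequality gives $cx^{(1-q)/2}/\sqrt n\le x+c^{2/(1+q)}\omega$. Hence for each $\Lambda$ there is a $\Lambda'$ of the same form with
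$$
\Lambda J\big(\sqrt{r^2+x}\big)\le\Lambda'J(r)+x/100\qquad(r,x\ge0).\tag{6}
$$

*Step 1: local complexity.* Let $\mathcal F_r$ consist of the $f\in\mathcal F^*$ for which some $g_f\in\hat{\mathcal G}$ has $\|f-g_f\|_{L_2}\le r$. Empty classes can be ignored. Fix the choice of $g_f$ and put
$$\hat\rho=n^{-1}\vee\sup_{f\in\mathcal F_r}\|f-g_f\|_n.$$

On $\mathcal E$, choose a $\hat\rho$-net inside $\mathcal F_r$ of log-size at most $H(\hat\rho/2)$. Let $\pi f$ be the net point assigned to $f$. The class $\{f-g_{\pi f}\}$ has empirical radius at most $2\hat\rho$. Its entropy at scales $\epsilon\le2\hat\rho$ is at most $H(\epsilon)+H(\hat\rho/2)\le2H(\epsilon/4)$. Since $n^{q/2-1}\le\omega$, (F2) with lower limit $1/n$ yields
$$\hat R_n(\mathcal F_r)\le\hat R_n(\hat{\mathcal G})+\Lambda J(\hat\rho).$$

Outside $\mathcal E$, which has probability at most $1/n$, the left side is at most 1. By (F1),
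$$\mathrm E\hat\rho^2\le r^2+n^{-2}+8(\bar R_n(\mathcal F_r)+R).$$
Take expectations, use Jensen's inequality and (6), and rearrange. This gives $\bar R_n(\mathcal F_r)\le2R+\Lambda J(r)$, and therefore
$$
\bar R_n(\mathcal F_r)+R\le\varphi(r):=3R+\Lambda J(r).\tag{7}
$$

*Step 2: comparison of distances.* By (7), $\varphi(r)$ bounds the Rademacher complexity of the differences $f-g$ with $f\in\mathcal F^*$, $g\in\hat{\mathcal G}$ and $\|f-g\|_{L_2}\le r$. By (6), $\varphi(r_*)\le r_*^2$ for some $r_*^2\le4R+\Lambda\omega$. Thus (F4) gives, with probability at least $1-\delta/4$, for all $f\in\mathcal F^*$ and $g\in\hat{\mathcal G}$,
$$
\|f-g\|_{L_2}^2\le2\|f-g\|_n^2+C_0R+\Lambda\omega.\tag{8}
$$

*Step 3: concentration.* For pairs with $\|f-g\|_{L_2}\le r$, the loss difference is bounded by 2 and has variance at most $r^2$. By (F1) and (7), the expected supremum of $\Delta(f)-\Delta(g)$ over these pairs is at most $2\varphi(r)$. Apply (F5) at each power of two $r\in[1/n,2]$. With probability at least $1-\delta/4$, all pairs satisfy
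$$
\Delta(f)-\Delta(g)\le C_0R+\Lambda J(\|f-g\|_{L_2}).
$$
By (8) and (6), the same holds with $\|f-g\|_n$ in place of $\|f-g\|_{L_2}$. Since $\hat{\mathcal F}\subset\mathcal F^*$ on $\mathcal E$, this proves (2).

Finally, the losses are bounded by $2M$. By (F1) and McDiarmid's inequality, $\sup_g\Delta(g)\le2R+M\sqrt{8\log(4/\delta)/n}$ with probability at least $1-\delta/4$. This gives (3). $\square$

*Proof of Corollary 1.* Use (2) with $\hat{\mathcal G}=\{f^\circ\}$, so that $R=0$, and with $\psi(y,u)=(y-G(u))^2/(4M)$. Let $r=\|\hat f-f^\circ\|_{L_2}$. Then $\Psi(\hat f)-\Psi(f^\circ)=r^2/(4M)$, so $r^2\le\zeta+\Lambda J(r)$. By (6), $r^2\le\zeta+\Lambda'\omega+r^2/100$. $\square$

## B Derivation of the entropy bound

### B.1 Proof of Proposition 1

Put
$$\lambda=\log(eN\bar m),\qquad t_k=u(k\wedge K)^{-s},\qquad\epsilon_k=t_kk^{-a}.$$
We show that, for every power of two $k_0$,
$$
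\log\mathcal N(\mathcal F,L_2(\mu),\Lambda\epsilon_{k_0})\le\Lambda k_0(k_0\wedge K)^\theta.\tag{9}
$$

To deduce the proposition, put $x=\Lambda u/\epsilon$, and let $k_0$ be the least power of two that is at least $x^{1/\gamma}\vee K^{-2s}x^2$. Then $\Lambda\epsilon_{k_0}\le\epsilon$. If $K=\infty$, then $k_0^{1+\theta}\le4x^{2q}$. Otherwise $k_0(k_0\wedge K)^\theta\le4(x^{2q}\vee K^{\theta-2s}x^2)$, and $\theta-2s=-\beta(1-q)$.

If $k_0>N$, the volume bound $N\log(3k_0^{s+1/2})\le C\lambda k_0$ proves (9). So assume $k_0\le N$.

**Matrices.** View a list of functions as a matrix with columns in $L_2(\mu)$. Let $\Phi_\ell$ have the coordinates of $\phi_\ell$ as its columns. Let $\tau_k(Y)$ be the Frobenius distance from $Y$ to the matrices of rank at most $k$. Then $\|\Phi_\ell\|_{\rm F}\le1$ and $\tau_k(\Phi_\ell)\le t_k$ for all $k\ge1$. Write $\mathsf P_E$ for the orthogonal projection onto a subspace $E\subset L_2(\mu)$.

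We measure errors by their effect on the next layer, using the norm
$$
\|Y\|_\star=\sup\{\|YW^\top\|_{\rm F}:\ \sigma_j(W)\le j^{-\alpha}\text{ for all }j\}.
$$
It satisfies $\|Y\|_2\le\|Y\|_\star\le\|Y\|_{\rm F}$. Von Neumann's trace inequality gives $\|Y\|_\star^2\le\sum_jj^{-2a}\sigma_j(Y)^2$. For $1\le p\le N$ we have $\sum_{j\le p}j^{-2a}\le\lambda p^{1-2a}$, and so
$$
\|Y\|_\star\le p^{-a}\big(\sqrt{\lambda p}\,\|Y\|_2+\tau_p(Y)\big).\tag{10}
$$

Let $\Pi$ project onto the top $2k$ right singular vectors of $\Phi_\ell$. Since $\sigma_{2k+1}(\Phi_\ell)\le t_k/\sqrt k$, (10) with $p=k$ gives
$$
\|\Phi_\ell(I-\Pi)\|_\star\le2\sqrt\lambda\,\epsilon_k.\tag{11}
$$

**The induction.** From now on, $j$ and $k$ denote powers of two not exceeding $k_0$. Put $b=4\sqrt\lambda$. An integer $\Omega\le\Lambda$ and a universal constant $C_1\ge2$ will be fixed below, independently of the layer.

A *sketch* is a tuple of subspaces $(E_k)_k$ with $\dim E_k\le C_1\lambda\Omega k$. It *fits* layer $\ell$ of a network if, for every $k$, there is a decomposition
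$$
\Phi_\ell=Y+A+F,\qquad\operatorname{range}Y\subset E_k,\quad\|A\|_\star\le b\epsilon_k,\quad\|F\|_{\rm F}\le(\ell-1)V_0b\epsilon_k.\tag{12}
$$
By (11), a single sketch fits layer 1 of every network in $\mathcal F$.

Suppose that $(E_j)_j$ fits layer $\ell$. Put $W=W^{(\ell)}$ and $Z=\Phi_\ell W^\top$. Then (12) implies
$$
\|(I-\mathsf P_{E_j})Z\|_{\rm F}\le\ell V_0b\epsilon_j,\qquad\|(I-\mathsf P_{E_j})\Phi_\ell\|_2\le\ell V_0b\epsilon_j.\tag{13}
$$
For $\ell<L$ we fix $k$ and construct a subspace $E_k'$ for $\Phi:=\Phi_{\ell+1}=\eta(Z)$.

Let $D$ be the least power of two that is at least $\min\{k,\Omega(k\wedge K)^\theta\}$. If $D<k$, then $\alpha>0$, because $\alpha=0$ forces $\theta=1$ and $K=\infty$. In that case $D\ge\Omega(k\wedge K)^\theta$ and $D\wedge K\ge(k\wedge K)^\theta$. Since $\theta(s+\alpha)=s$,
$$
D^{-\alpha}t_D\le\Omega^{-\alpha}t_k\qquad\text{if }D<k.\tag{14}
$$
Put $\xi=k^{-s-1}$, so that $\xi\sqrt D\le\epsilon_k$.

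*Step 1: subspaces for the preactivations.* We construct $S\subset E_k$ with $\dim S\le D$. For $D\le j\le k$, let $Z_j$ be the projection of $Z$ onto $Q_j=E_j+S$. We need
$$
\|Z-Z_j\|_{\rm F}\le CLV_0^2b\,(D^{a-\alpha}\epsilon_j+\epsilon_k).\tag{15}
$$
If $\alpha\le1/2$, take $S=\{0\}$ and use (13).

If $\alpha>1/2$, write $W=W'+W''$, where $W'$ retains the top $D$ singular values. Let $v_i$ be their right singular vectors. Round each $\mathsf P_{E_k}\Phi_\ell v_i$ to a fixed $\xi$-net of the unit ball of $E_k$, and let $S$ be the span of the rounded vectors. By (13),
$$
\|(I-\mathsf P_S)\Phi_\ell W'^\top\|_{\rm F}\le LV_0b\epsilon_k+\xi\sqrt D,\qquad
\|(I-\mathsf P_{E_j})\Phi_\ell W''^\top\|_{\rm F}\le LV_0b\epsilon_j\|W''\|_{\rm F}.
$$
Since $\|W''\|_{\rm F}\le CV_0D^{1/2-\alpha}$, this proves (15). In both cases $Q_k=E_k$.

*Step 2: rounding.* Lemma 4 provides finite sets $\mathcal D(Q_j)$ and matrices $Y_j$ with $\|\eta(Z_j)-Y_j\|_{\rm F}\le\xi$. Each column of $Y_j$ is a multiple of an element of $\mathcal D(Q_j)$. With $\kappa=CLV_0^2b$,
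$$
\|\Phi-Y_j\|_{\rm F}\le e_j:=\kappa(D^{a-\alpha}\epsilon_j+\epsilon_k).
$$
We have $e_D\le2\kappa t_k$, by (14) if $D<k$ and directly if $D=k$. Hence
$$\tau_k(Y_D)\le(1+2\kappa)t_k,\qquad\|Y_{2j}-Y_j\|_{\rm F}\le2e_j.$$

*Step 3: selecting nodes.* Apply Lemma 3 to $Y_D$ with parameters $(k,\Omega k)$. For $D\le j<k$, apply it to $Y_{2j}-Y_j$ with parameters $(0,p_j)$, where $p_j=kD/j\in[D,k]$.

Each selected column involves one or two elements of the sets $\mathcal D(\cdot)$. Let $E_k'$ be the span of all these elements. Its dimension is at most
$$C_0\lambda\Big(\Omega k+2\sum_jp_j\Big)\le5C_0\lambda\Omega k,$$
where $C_0$ is the constant of Lemma 3. This fixes $C_1$.

Write $\mathsf P=\mathsf P_{E_k'}$, and take $\Pi$ as in (11) for $\Phi$. The matrix $(I-\mathsf P)Y_D\Pi$ has rank at most $2k$ and operator norm at most $(1+2\kappa)t_k/\sqrt{\Omega k}$. By (10) with $p=k$,
$$
\|(I-\mathsf P)Y_D\Pi\|_\star\le2\sqrt\lambda(1+2\kappa)\Omega^{-1/2}\epsilon_k.
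$$

Increments occur only if $D<k$. For them, (10) with $p=p_j$, together with (14) and $p_j\ge D\ge\Omega$, gives
$$
\|(I-\mathsf P)(Y_{2j}-Y_j)\Pi\|_\star\le4\sqrt\lambda\,e_jp_j^{-a}
=4\sqrt\lambda\,\kappa\big(D^{-\alpha}t_jk^{-a}+\epsilon_kp_j^{-a}\big)\le8\sqrt\lambda\,\kappa\Omega^{-a}\epsilon_k.
$$
There are at most $2\lambda$ increments, and $a>0$ whenever there is one. Since $Y_k=Y_D+\sum_j(Y_{2j}-Y_j)$, we can fix $\Omega\le\Lambda$ so that
$$\|(I-\mathsf P)Y_k\Pi\|_\star\le\epsilon_k.$$

Now write $\Phi=\mathsf PY_k\Pi+A+F$, where
$$
A=\Phi(I-\Pi)+(\eta(Z_k)-Y_k)\Pi+(I-\mathsf P)Y_k\Pi,\qquad F=(\eta(Z)-\eta(Z_k))\Pi.
$$
Then $\|A\|_\star\le(2\sqrt\lambda+2)\epsilon_k\le b\epsilon_k$. Since $Q_k=E_k$, (13) gives $\|F\|_{\rm F}\le\ell V_0b\epsilon_k$. This is (12) for layer $\ell+1$.

*Step 4: counting.* Given the old sketch, there are at most $\exp(C\lambda^2\Omega kD)$ choices of $S$. Given $S$, we have $\log|\mathcal D(Q_j)|\le C\lambda^2\Omega j$. Thus the logarithm of the number of possible $E_k'$ is at most
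$$
C\lambda^2\Omega kD+C\lambda^3\Omega\Big(\Omega kD+\sum_jp_j\,j\Big)\le\Lambda k(k\wedge K)^\theta.
$$
Here we used $p_j\,j=kD$ and $D\le2\Omega(k\wedge K)^\theta$.

Summing over $k$ and $\ell$ gives a list of at most $\exp(\Lambda k_0(k_0\wedge K)^\theta)$ sketches. For each network, one of them fits layer $L$. By (13), the output is then within $LV_0b\epsilon_{k_0}$ of the unit ball of $E_{k_0}$. Covering each such ball at scale $k_0^{-s-1}$ proves (9). $\square$

### B.2 Proof of Theorem 3

Suppose that the sample admits a network $f$ as in the theorem with $\Delta(f)>x$. Fix one, and draw an independent sample with empirical measure $P_n'$ and empirical risk $\hat\Psi'$.

Using the population projection in the definition of the tails gives
$$\mathrm E\,\tau_{\ell,k}(P_n')^2\le\tau_{\ell,k}(P)^2\le Ck^{-2s}.$$
Apply Markov's inequality to the sum of $k^{2s}\tau_{\ell,k}(P_n')^2$ over $\ell\le L$ and powers of two $k\le n$. With probability at least $3/4$, all these terms are at most $CL\log(en)$. By Chebyshev's inequality, $\hat\Psi'(f)\ge\Psi(f)-4/\sqrt n$ with probability at least $3/4$.

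For the pooled measure $\mu=(P_n+P_n')/2$, taking the sum of the two optimal subspaces gives
$$\tau_{\ell,2k}(\mu)^2\le\tfrac12\big(\tau_{\ell,k}(P_n)^2+\tau_{\ell,k}(P_n')^2\big).$$
Also $\tau_{\ell,1}(\mu)\le1$ and $\tau_{\ell,2n}(\mu)=0$. Hence, with conditional probability at least $1/2$, the network has $(\Lambda,\infty)$-tails under $\mu$ and satisfies $\hat\Psi'(f)-\hat\Psi(f)>x-4/\sqrt n$.

The class of networks with these tails does not change when corresponding points of the two samples are swapped. By Proposition 1, its entropy is at most $\Lambda\epsilon^{-2q}$. Condition on the unordered pairs, and apply (F1) and (F2). Use the lower limit $1/n$ if $q\le1$, and $n^{-1/(2q)}$ otherwise. The supremum of $\hat\Psi'-\hat\Psi$ over the class then has conditional mean at most $\Lambda(n^{-1/2}+n^{-1/(2q)})$.

By McDiarmid's inequality, it exceeds this mean by $C_0\sqrt{\log(2/\delta)/n}$ with probability at most $\delta/2$. For a suitable $x=\Lambda(n^{-1/2}+n^{-1/(2q)})$, the original event therefore has probability at most $\delta$. $\square$

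## C Proofs of the lower bounds

### C.1 A layer that shifts a stored table

Let $k=2^\nu$ with $\nu$ large, $D=\lceil k^\theta\rceil\le k$, and $\mathbb G=\mathbb F_2^\nu$. Let $\mathsf H_{z,t}=k^{-1/2}(-1)^{z\cdot t}$ be the orthogonal Walsh–Hadamard matrix.

Call a table $S\in\{\pm1\}^{\mathbb G\times[D]}$ *good* if all entries of $\mathsf HS$ lie in $[-\nu,\nu]$ and $\|S\|_2\le\nu\sqrt k$. By Hoeffding's inequality and $1/4$-nets of the two spheres, a uniformly random table fails to be good with probability at most
$$2k^2e^{-\nu^2/2}+9^{2k}e^{-\nu^2k/8}<1/2.$$

Let $T$ be the triangle wave defined by $T(i+z)=(-1)^iz$ for integers $i$ and $|z|\le1/2$. For an integer $p\ge1$ and $y\in[-\frac12,p+\frac12]$,
$$
T(y)=-\tfrac12+\eta(y+\tfrac12)+2\sum_{i=1}^p(-1)^i\eta(y-i+\tfrac12).\tag{16}
$$

Fix a good table $S$. Consider the input $x=(e_j,h,1)$, where $e_j$ is a basis vector of $\mathbb R^D$ and $h\in\{0,1\}^\nu$. For $z\in\mathbb G$ put
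$$y_z=\langle z,h\rangle+\frac{(\mathsf HS)_{z,j}}{2\nu},$$
with the integer inner product. This is linear in $x$, and $2\nu T(y_z)=(-1)^{z\cdot h}(\mathsf HS)_{z,j}$. Applying $\mathsf H$ to this vector gives $(S_{t+h,j})_{t\in\mathbb G}$.

Implement (16) with $\nu+2$ nodes for each $z$, one of them the constant $\eta(1)$. We obtain matrices $A,B$ with
$$
B\eta(Ax)=(S_{t+h,j})_{t\in\mathbb G},\qquad\|A\|_2\le\nu^{C_0}\sqrt k,\qquad\|B\|_2\le\nu^{C_0}.\tag{17}
$$
Indeed, the first $D$ columns of $A$ consist of $\nu+1$ stacked copies of $\mathsf HS/(2\nu)$ and zero rows. Its other $\nu+1$ columns have entries bounded by $\nu$. The matrix $B$ is $2\nu\mathsf H$ times a block diagonal matrix whose blocks are the coefficient row of (16).

### C.2 Proof of Theorem 4

We first build depth three networks with outputs in $\{0,1\}$, and then rescale them.

*Case $\alpha\ge1/2$.* Let $W^{(1)}=A$, let $W^{(2)}$ be the row $t=0$ of $B$, and let $W^{(3)}=1$. The output at $(e_j,h,1)$ is $\eta(S_{h,j})$. More than half of all binary patterns on these $kD$ inputs are thus realized. By the Sauer–Shelah lemma, all patterns are realized on some subset of at least $kD/2$ inputs. Put $\varrho=\nu^{C_0}$.

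*Case $\alpha<1/2$.* Fix an integer $w\ge1$ and take $\nu$ divisible by $w$. Let $\mathbb F$ be the field with $Q=2^{\nu/w}$ elements, and identify $\mathbb G$ additively with $\mathbb F^w$. Choose $I\subset\mathbb F$ with $|I|=\lfloor Q/(2w)\rfloor$.

Let arbitrary bits $b_j(i)$ be given, for $j\le D$ and $i\in I^w$. Interpolate them by polynomials $p_j$ of degree less than $|I|$ in each variable. Their total degree is at most $Q/2\le Q-2$. A univariate polynomial of degree at most $Q-2$ sums to zero over $\mathbb F$. Since the characteristic is two,
$$
b_j(i)=p_j(i)=\sum_{c\in\mathbb F\setminus\{0\}}p_j(i+ct)\qquad\text{for every }t\in\mathbb G.\tag{18}
$$

Choose an additive map $\pi:\mathbb F\to\mathbb F_2$ with $\pi(1)=1$. For $c\ne0$ define the table $S^c_{t,j}=(-1)^{\pi(p_j(ct))}$. It is the entrywise product of two good tables. To see this, choose the first factor uniformly at random. The second is then uniform too, and each is good with probability greater than $1/2$.

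Run the $2(Q-1)$ corresponding layers (17) in parallel. The input representing $(j,i)$ supplies $(e_j,i/c,1)$ to each of the two layers belonging to $c$. This input does not depend on the bits. For every $t$ we obtain $2(Q-1)$ signs, and by (18) their product is $(-1)^{b_j(i)}$.

The number $n_t$ of negative signs equals $Q-1$ minus half their sum. Use the $t$-th constant node of one fixed parallel layer for all constants associated with $t$. Then $(n_t)_t$ is a linear function of the first hidden layer, of operator norm at most $(Q\nu)^{C_0}$. Moreover,
$$b_j(i)=\tfrac12-T(n_t+\tfrac12)\qquad\text{for every }t.$$

The second hidden layer implements this expression through (16), with $2Q+2$ nodes for each $t$. The output layer averages over $t$, so $\|W^{(3)}\|_2\le C_0\sqrt{Q/k}$. We have realized all binary patterns on $D|I|^w\ge(4w)^{-w}kD$ inputs. Put $\varrho=(Q\nu)^{C_0}$.

*Rescaling.* In both cases the input dimension is at most $\varrho D$, the hidden widths are at most $\varrho k$, and
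$$\|x\|\le\varrho,\qquad\|W^{(1)}\|_2\le\varrho\sqrt k,\qquad\|W^{(2)}\|_2\le\varrho.$$
Multiply the inputs and weights by the following factors.

| Case | $x$ | $W^{(1)}$ | $W^{(2)}$ | $W^{(3)}$ |
|---|---|---|---|---|
| $\alpha\ge1/2$ | $\varrho^{-1}(\varrho D)^{-s}$ | $(\varrho\sqrt k)^{-1}(\varrho D)^{-\alpha}$ | $\varrho^{-1}$ | $1$ |
| $\alpha<1/2$ | $\varrho^{-1}(\varrho D)^{-s}$ | $(\varrho\sqrt k)^{-1}(\varrho D)^{-\alpha}$ | $\varrho^{-1}(\varrho k)^{-\alpha}$ | $\sqrt k/\varrho$ |

Each weight matrix now has operator norm at most $(\text{its rank})^{-\alpha}$, so Assumption 2 holds.

Consider any random vector of dimension at most $p$ and norm at most $p^{-s}$. The $j$-th eigenvalue of its second moment matrix is at most $p^{-2s}/j\le j^{-\beta}$ for $j\le p$, and is zero for $j>p$. This applies to the input with $p=\varrho D$. It applies to both hidden layers with $p=\varrho k$, because their norms are at most $(\varrho D)^{-s-\alpha}\le(\varrho k)^{-s}$. Thus Assumption 3 holds under every distribution on the inputs.

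By homogeneity, the outputs are multiplied by a factor of at least $\varrho^{-C}k^{-\gamma}$. Shrinking $W^{(3)}$ gives any smaller value $\epsilon$. Layers of width one and weight one extend the depth to $L$.

Given $\epsilon$, take the largest admissible $\nu$ with $\varrho^{-C}k^{-\gamma}\ge\epsilon$. In the first case this gives at least $\epsilon^{-2q}/\log^C(1/\epsilon)$ inputs. In the second case $\varrho\le k^{C_0/w}$ for large $\nu$. We then obtain at least $c_w\epsilon^{-(1+\theta)/(\gamma+C/w)}$ inputs, with $c_w>0$ and $C$ independent of $w$. Since $w$ is arbitrary, the theorem follows. $\square$

### C.3 Proof of Corollary 2

(a) Let $X$ be uniform on $N=n\wedge|\mathcal X_r|\ge2$ points of $\mathcal X_r$. Choose $f=r$ where $P_n(\{x\})<1/N$, and $f=0$ elsewhere. Then
$$\Delta(f)=\frac r2\sum_x|P_n(\{x\})-1/N|.$$
Each centered count has variance $v\ge n/(2N)\ge1/2$ and fourth moment at most $3v^2+v\le5v^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{v/5}$. Hence $\mathrm E\Delta(f)\ge r\sqrt{N/(40n)}$.

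(b) By Theorem 4, we can choose $\epsilon^2\ge n^{-1/(1+q)}/\log^Cn$ with $n\epsilon^2\le N:=|\mathcal X_\epsilon|$. Let $X$ be uniform on $\mathcal X_\epsilon$, and let $Y\in\{\pm1\}$ have conditional mean $f^\circ:\mathcal X_\epsilon\to\{0,\epsilon\}$.

Consider two choices of $f^\circ$ that differ at one point. The Kullback–Leibler divergence between the corresponding laws of the sample is at most $n\epsilon^2/N\le1$. By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$.

Under the uniform prior on $f^\circ$, any estimator therefore errs by at least $\epsilon/2$ at each point with probability at least $(1-2^{-1/2})/2$. This is Assouad's argument, and it gives risk at least $\epsilon^2/32$. $\square$

## D Auxiliary lemmas

### D.1 Node selection and rounding

The first lemma is a form of the ridge leverage score bound of Bach (2017). We include its short proof.

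**Lemma 3.** *Let $Y$ have columns in a Hilbert space of dimension at most $N$. Let $(k,p)$ be integers with $0\le k\le p$ and $p\ge1$. There are at most $C_0p\log(eN)$ columns such that every subspace $E$ containing them satisfies $\|(I-\mathsf P_E)Y\|_2\le\tau_k(Y)/\sqrt p$.*

*Proof.* If $\tau_k(Y)=0$, select a basis among the columns. Otherwise put $z=\tau_k(Y)^2/p$ and $\mathsf K=YY^*$. For each column $y_i$ put $v_i=(\mathsf K+zI)^{-1/2}y_i$. Then
$$\sum_iv_iv_i^*\preceq I,\qquad\sum_i\|v_i\|^2=\sum_j\frac{\sigma_j(Y)^2}{\sigma_j(Y)^2+z}\le k+p\le2p.$$

Draw $C_0p\log(eN)$ indices with probabilities $\pi_i\propto\|v_i\|^2$. By (F6), for some outcome the average of the matrices $v_iv_i^*/\pi_i$ is within $1/2$ of $\sum_iv_iv_i^*$. For that outcome, the average of $y_iy_i^*/\pi_i$ dominates $\mathsf K-\frac12(\mathsf K+zI)$. Hence every unit vector $w$ orthogonal to the drawn columns has $w^*\mathsf Kw\le z$. $\square$

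**Lemma 4.** *Let $Q\subset L_2(\mu)$ be a subspace and $0<\xi\le1$. There is a set $\mathcal D(Q)\ni0$ with*
$$\log|\mathcal D(Q)|\le(1+\dim Q)\log(3\sqrt{\bar m}/\xi)$$
*and the following property. Let $Z$ have columns in $Q$ and $\|Z\|_{\rm F}\le1$. If $\eta$ is not positively homogeneous, suppose that $Z$ has at most $\bar m$ columns. Then $\eta(Z)$ is within $\xi$, in Frobenius norm, of a matrix whose columns are multiples of elements of $\mathcal D(Q)$.*

*Proof.* Apply $\eta$ to a $(\xi/\sqrt{\bar m})$-net of the unit ball of $Q$, and add $0$. If $\eta$ is positively homogeneous, round each normalized nonzero column $z_i/\|z_i\|$ to the net. The error in column $i$ is at most $\xi\|z_i\|$. Otherwise round $z_i$ itself, with error at most $\xi/\sqrt{\bar m}$. $\square$

### D.2 Standard inequalities

**(F1)** *Symmetrization and contraction* (Boucheron et al., 2013, Ch. 11). We have $\mathrm E\sup_{h\in\mathcal H}\pm(P-P_n)h\le2\bar R_n(\mathcal H)$. Composing each coordinate with a $c$-Lipschitz map multiplies $\hat R_n$ by at most $c$.

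**(F2)** *Dudley's bound* (Bartlett et al., 2017, Lemma A.5; Srebro et al., 2010). If $\|h\|_n\le\rho$ on $\mathcal H$ and $0<\epsilon_0\le\rho$, then
$$\hat R_n(\mathcal H)\le C_0\Big(\epsilon_0+n^{-1/2}\int_{\epsilon_0}^\rho\sqrt{\log\mathcal N(\mathcal H,\|\cdot\|_n,\epsilon)}\,d\epsilon\Big).$$

**(F3)** *Fat-shattering bound* (Alon et al., 1997; Anthony and Bartlett, 1999, Thm. 12.8). Let a $[-1,1]$-valued class on $N$ points shatter at most $p$ of them with margin $\xi/4$, where $0<\xi\le1$. Then its supremum norm entropy at scale $\xi$ is at most $C_0(1+p)\log^2(2N/\xi)$.

**(F4)** *Localization* (Bartlett et al., 2005, Thm. 3.3, applied to $h^2$ with contraction). Let $|h|\le2$ on $\mathcal H$. Suppose that $\bar R_n\{h\in\mathcal H:\|h\|_{L_2}\le r\}\le\varphi(r)$, where $\varphi$ is positive and nondecreasing and $\varphi(r)/r$ is nonincreasing. If $\varphi(r_*)\le r_*^2$, then with probability at least $1-e^{-t}$, every $h\in\mathcal H$ satisfies $\|h\|_{L_2}^2\le2\|h\|_n^2+C_0(r_*^2+t/n)$.

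**(F5)** *Talagrand–Bousquet inequality* (Boucheron et al., 2013, Thm. 12.5). Let $|h|\le2$ and $\operatorname{Var}h\le r^2$ on $\mathcal H$, and put $Z=\sup_h(P-P_n)h$. With probability at least $1-e^{-t}$, $Z\le2\mathrm EZ+r\sqrt{2t/n}+C_0t/n$.

**(F6)** *Matrix Bernstein inequality* (Tropp, 2012). Let $X_1,\dots,X_p$ be i.i.d. positive semidefinite $N\times N$ matrices with $\|X_i\|_2\le c$ and $\mathrm EX_i\preceq I$. Then
$$\Pr\Big(\Big\|\frac1p\sum_iX_i-\mathrm EX_1\Big\|_2>\frac12\Big)\le2Ne^{-p/(C_0c)}.$$
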